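# Conjugate Gradient Tuning of Reciprocal Electric Circuits: An Exact Taylor Formula and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for conjugate gradient (CG) methods promise a stationary point, but a user who tunes a circuit wants the best setting. We study this gap for impedance matching at one frequency. The network is linear and reciprocal, of any size and topology, with one source and $n$ independent lossless tuners of unrestricted range. At a stationary point with nonzero mismatch where every tuner is excited, we prove that the second-order Taylor formula for the squared mismatch is exact once the displacement is replaced by an explicit complex vector. It follows that every strict local minimizer is global. If the network is passive and strictly dissipative as seen from its tuners, we prove three further results. The reachable reflection coefficients form a disc with at most one circular hole, given in closed form. For all targets outside $n^2$ lines, every second-order stationary point is globally optimal. A three-term CG method with negative curvature steps and a randomly perturbed target reaches the global optimum within $\varepsilon$, from any start and with high probability. Its iteration count is polynomial in $n$, $1/\varepsilon$ and the inverse dissipation margin. The result on strict local minimizers extends to the least reflection over several source ports. Without reciprocity, the matching problem is NP-hard.

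**2020 Mathematics Subject Classifications:** 65K05, 90C26, 90C30, 94C05

**Key Words and Phrases:** Global optimality, Conjugate gradient method, Taylor expansion, Impedance matching, Reciprocity, Pi-electric circuit

## 1. Introduction

A CG method for the smooth problem

$$\min f(\theta),\qquad \theta\in\mathbb R^n, \tag{1}$$

generates the iterates

$$\theta_{k+1}=\theta_k+\alpha_kd_k,\qquad k=1,2,\dots \tag{2}$$

Write $g_k=\nabla f(\theta_k)$ and $s_{k-1}=\theta_k-\theta_{k-1}$. The strong Wolfe-Powell (SWP) line search, with $0<\delta<\sigma<1$, requires

$$f(\theta_{k+1})\le f(\theta_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{3}$$

Motivated by Taylor's expansion, Alhawarat et al. [1] proposed three-term directions of the form

$$\hat d_k=-g_k+\beta_kd_{k-1}+\delta\,\frac{g_k^Ts_{k-1}}{\|s_{k-1}\|^2}\,s_{k-1}, \tag{4}$$

where $\beta_k$ is a CG parameter. Their theorems conclude, as is usual, that $\liminf\|g_k\|=0$. They then use the method to tune the two capacitors of a Pi circuit for maximum power. That objective is not convex, so a small gradient does not show that the circuit is tuned. We ask when a local method solves such a problem globally.

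Consider a linear network at a fixed frequency, with one source port and $n$ tuning ports. Its scattering matrix [13] is

$$\Sigma=\begin{pmatrix}a&b^T\\ b&D\end{pmatrix},\qquad a\in\mathbb C,\quad b\in\mathbb C^n,\quad D=D^T\in\mathbb C^{n\times n}.$$

The symmetry of $\Sigma$ expresses *reciprocity*. It holds for networks of resistors, inductors, capacitors, transformers and transmission lines. The network is *passive* if $\|\Sigma\|\le1$, where norms are Euclidean or spectral.

Port $j$ is closed by a lossless tuner with reflection factor $e^{i\theta_j}$. A normalized susceptance $x_j$ corresponds to $x_j=-\tan(\theta_j/2)$. Put $\Lambda=\operatorname{diag}(e^{-i\theta_j})$ and $\Omega=\{\theta:\det(\Lambda-D)\ne0\}$. On $\Omega$, the waves returned by the tuners, the reflection coefficient at the source and the squared mismatch are

$$u=(\Lambda-D)^{-1}b,\qquad h(\theta)=a+b^Tu,\qquad f(\theta)=|h(\theta)-w|^2. \tag{5}$$

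Here $w\in\mathbb C$ is the target. If the network between the source and the load is lossless, as in [1], then minimizing $f$ with $w=0$ maximizes the delivered power.

We call tuner $j$ *live* at $\theta$ if $u_j\ne0$. Changing a tuner that is not live leaves $u$ and $h$ unchanged. A point is *second-order stationary* if $\nabla f=0$ and $\nabla^2f\succeq0$ there.

Several parts of this problem have been studied. The circular forbidden region of the double-stub tuner is classical [13]. Harrington and Mautz [6] observed that real current distributions can be resonated by reactive loading. Yamamoto and Kimura [16] showed that the structured singular value of a reciprocal matrix equals its norm, and the outer circle in our Theorem 3.1 is in substance their result. Khalili [8] proved quasiconvexity for a matching section whose input impedance is affine in its two parameters.

Other work treats coupled tuners, mostly with transmission objectives. Lang and Sarris [10] used a semidefinite relaxation whose tightness is tested afterwards. Kuang and Miller [9] derived bounds from weighted sums of local power balances, a device that we also use. Qian and Di Renzo [14] gave an iterative method, and Cheng et al. [4] used multiple starts. Nerini et al. [12] found closed-form optima when the ports are also interconnected by tunable elements, using at least $2n-1$ elements on $n$ ports. They note that the earlier iterative methods guarantee only local optimality.

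Elsewhere in optimization, global optimality of second-order stationary points is often obtained by adding variables, as in Boumal et al. [2]. We know of no earlier result of this kind for arbitrary reciprocal networks. We prove the following.

1. For every reciprocal network, a second-order stationary point with live tuners is a global minimizer, and so is every strict local minimizer (Theorem 2.1).
2. If the network is passive and $\|D\|<1$, the range of $h$ is an explicit disc with at most one circular hole. Liveness is then unnecessary for all targets outside $n^2$ lines (Theorem 3.1).
3. For every passive reciprocal network and every target, each compact component of a sublevel set contains a global minimizer (Theorem 3.2).
4. Under the assumptions of item 2, a safeguarded form of (4) with curvature steps and a perturbed target finds a global $\varepsilon$-optimum with high probability. The number of iterations is polynomial in $n$, $1/\varepsilon$ and $(1-\|D\|)^{-1}$ (Theorem 3.3).
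5. Strict local minimizers of the least reflection over several source ports are global (Theorem 4.1). Nonreciprocal matching, and transmission through lossy reciprocal networks, are NP-hard (Theorem 4.2).

All results concern one frequency and tuners of unrestricted range. Section 5 shows by example that neither liveness in item 1 nor the unrestricted range can be dropped.

## 2. Proposed CG method related to Taylor's expansion

This section uses reciprocity but not passivity. For $\theta\in\Omega$, put $\Lambda^{1/2}=\operatorname{diag}(e^{-i\theta_j/2})$ and

$$v=\Lambda^{1/2}u,\qquad W=2\Lambda^{1/2}(\Lambda-D)^{-1}\Lambda^{1/2}-I=W^T.$$

Primes denote the same quantities at another point $\theta'=\theta+\phi\in\Omega$. A *sign matrix* is a diagonal matrix $E$ with diagonal entries $\pm1$. To it we attach the Hermitian matrix

$$P_E=E-\bar DED.$$

We say that $z,\eta\in\mathbb C^n$ are *linked* if

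$$(\Lambda-D)z=i\Lambda^{1/2}\eta. \tag{6}$$

**Lemma 2.1** Let $E$ be a sign matrix.

(a) If $z$ and $\eta$ are linked, then $b^Tz=iv^T\eta$ and $z^*P_Ez=\operatorname{Re}(\eta^*EW\eta)$.

(b) The vector $z=u'-u$ is linked with $\eta_j=2\sin(\phi_j/2)\,v_j'$, and

$$h'-h=iv^T\eta,\qquad \cos(\phi_j/2)\,v_j'=v_j+\tfrac i2(W\eta)_j. \tag{7}$$

(c) If $v=\omega E\bar v$ with $|\omega|=1$, then $z=u'-u$ satisfies

$$2\operatorname{Re}\big(\bar\omega(h'-h)\big)=-z^*P_Ez. \tag{8}$$

**Proof.** (a) By symmetry, $b^T=u^T(\Lambda-D)$, which gives the first identity. Eqn. (6) also gives

$$\Lambda^{1/2}z=\tfrac i2(W+I)\eta,\qquad \Lambda^{-1/2}Dz=\tfrac i2(W-I)\eta.$$

Substituting these in $z^*Ez-(Dz)^*E(Dz)$ gives the second identity.

(b) We have $(\Lambda-D)(u'-u)=(\Lambda-\Lambda')u'=i\Lambda^{1/2}\eta$. The first part of (7) follows from (a). For the second part, compare $\Lambda^{1/2}u'=v+\frac i2(W+I)\eta$ with

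$$(\Lambda^{1/2}u')_j=e^{i\phi_j/2}v_j'=\cos(\phi_j/2)\,v_j'+\tfrac i2\eta_j.$$

(c) By (7), the number $\bar\eta_j\big(v_j+\frac i2(W\eta)_j\big)=\sin(\phi_j)|v_j'|^2$ is real. Multiply it by $E_{jj}$, sum over $j$ and take imaginary parts. This gives

$$\operatorname{Re}(\eta^*EW\eta)=-2\operatorname{Im}(\eta^*Ev)=2\operatorname{Im}(\bar\omega v^T\eta)=-2\operatorname{Re}\big(\bar\omega(h'-h)\big).$$

Now apply (a). ∎

Expanding (7) for small $\phi$ gives $\partial_jh=iv_j^2$ and $\partial_j\partial_lh=-v_jW_{jl}v_l$. Suppose that $f(\theta)>0$, and write

$$w-h=t\omega,\qquad t>0,\quad |\omega|=1.$$

Then

$$\partial_jf=2t\operatorname{Im}(\bar\omega v_j^2),\qquad \nabla^2f=2H(v), \tag{9}$$

where

$$H(v)_{jl}=\operatorname{Re}(\bar v_j^2v_l^2)+t\operatorname{Re}(\bar\omega v_jW_{jl}v_l).$$

Keeping $t,\omega,W$ fixed, let $\tilde v$ be any vector with $\tilde v=\omega E\bar{\tilde v}$. For $\zeta\in\mathbb C^n$ and $\eta_j=\tilde v_j\zeta_j$, we claim that

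$$\zeta^*H(\tilde v)\zeta=|\tilde v^T\eta|^2+t\operatorname{Re}(\eta^*EW\eta). \tag{10}$$

Indeed, the products $\bar{\tilde v}_j^2\tilde v_l^2$ are real, which gives the first term. For the second, use $\bar\omega\tilde v_j=E_{jj}\bar{\tilde v}_j$ and the fact that

$$\zeta^*(\operatorname{Re}N)\zeta=\operatorname{Re}(\zeta^*N\zeta)\qquad\text{whenever }N=N^T. \tag{11}$$

**Theorem 2.1** Let $\Sigma$ be symmetric, and let $\theta\in\Omega$ be a stationary point with $f(\theta)>0$ at which all tuners are live. Then, for every $\theta'\in\Omega$,

$$f(\theta')=f(\theta)+\tfrac12\,\zeta^*\nabla^2f(\theta)\,\zeta,\qquad \zeta_j=2\sin\Big(\frac{\theta_j'-\theta_j}2\Big)\frac{v_j'}{v_j}. \tag{12}$$

Consequently, every second-order stationary point with live tuners is a global minimizer of $f$ on $\Omega$. So is every strict local minimizer.

**Proof.** By (9), each $\bar\omega v_j^2$ is real. Hence $v=\omega E\bar v$ for some sign matrix $E$. Lemma 2.1 gives

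$$
\begin{aligned}
f(\theta')&=t^2-2t\operatorname{Re}\big(\bar\omega(h'-h)\big)+|h'-h|^2\\
&=t^2+t\operatorname{Re}(\eta^*EW\eta)+|v^T\eta|^2,
\end{aligned}
$$

where $\eta_j=v_j\zeta_j$. By (10), this is (12).

A real positive semidefinite matrix is also positive semidefinite on $\mathbb C^n$. Together with the trivial case $f(\theta)=0$, this proves the second statement. At a strict local minimizer all tuners are live, since otherwise $f$ would be constant along a coordinate. ∎

Thus, at a stationary point with live tuners, any better setting shows up as negative curvature, however distant that setting is. This suggests adding a curvature step to the CG method, in the manner of [11, 15].

Fix $0<\nu\le\frac12$, and let $\beta_k$ be given by any real-valued rule. We use

$$
d_k=\begin{cases}
-g_k,&k=1,\\
\hat d_k,&k\ge2,\ \ -g_k^T\hat d_k>\nu\|g_k\|\,\|\hat d_k\|,\\
-g_k-\delta\,\dfrac{g_k^Ts_{k-1}}{\|s_{k-1}\|^2}\,s_{k-1},&\text{otherwise.}
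\end{cases} \tag{13}
$$

The last direction has the form of the restart direction in [1].

**Algorithm 1**

**Step 1.** Choose $\theta_1$ and tolerances $\varepsilon,\xi\in(0,1]$. Draw $\tilde w$ uniformly from the disc of radius $\varepsilon/4$ about $w$. Work with $f=|h-\tilde w|^2$ and set $k=1$.

**Step 2.** If $\|g_k\|>\xi^{15}$, take $d_k$ from (13) and $\alpha_k$ from (3), and go to Step 5.

**Step 3.** If $\nabla^2f(\theta_k)\succeq-\xi^{10}I$, return $\theta_k$.

**Step 4.** Let $d_k$ be a unit eigenvector for the least eigenvalue of $\nabla^2f(\theta_k)$, with $g_k^Td_k\le0$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $f(\theta_k+\alpha d_k)\le f(\theta_k)-\frac14\alpha^2\xi^{10}$.

**Step 5.** Apply (2), increase $k$ by one and return to Step 2.

The algorithm uses only $f$ and its first two derivatives. It does not need $\Sigma$.

## 3. Global Convergence Properties

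Theorem 2.1 does not cover tuners that are not live, and it degenerates when some $u_j$ is small. We now remove this difficulty.

**Assumption 1**

I. The network is reciprocal and passive: $\Sigma=\Sigma^T$ and $\|\Sigma\|\le1$.

II. It is strictly dissipative as seen from the tuners: $\|D\|<1$. We put $\kappa=(1-\|D\|)^{-1}$.

Part II says that every excitation of the tuning ports loses some power, either inside the network or through the source port. An arbitrarily small attenuation in front of each tuner ensures it.

Under Assumption 1, we have $\Omega=\mathbb R^n$, $|h|\le1$, $\|u\|\le\kappa$ and $\|W\|\le3\kappa$. Lemma 2.1(a) with $E=I$, together with $\|\eta\|\le(1+\|D\|)\|z\|$, gives

$$\operatorname{Re}W\succeq\frac1{2\kappa}\,I. \tag{14}$$

Let $E_0=I$, and let $E_j=I-2e_je_j^T$ for $1\le j\le n$. Put $P_j=P_{E_j}$. Since $\|\bar DE_jD\|\le\|D\|^2<1$, the matrix $P_j$ has the same inertia as $E_j$, and $\|P_j^{-1}\|\le\kappa$. Define

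$$p_j=P_j^{-1}\bar DE_jb,\qquad q_j=P_j^{-1}\bar b,\qquad c_j=a+b^Tp_j,\qquad \rho_j=b^Tq_j.$$

Each $\rho_j$ is real, and $\rho_0\ge0$. Finally, put

$$t_*(w)=\max\Big\{0,\ \ |w-c_0|-\rho_0,\ \ \max_{1\le j\le n}\big(-\rho_j-|w-c_j|\big)\Big\}. \tag{15}$$

**Lemma 3.1** Let Assumption 1 hold.

(a) For $0\le j\le n$, we have $Dq_j=E_j\bar p_j$. Moreover, for every $\theta$ and every $|\omega|=1$,

$$\|u-p_j-\omega q_j\|\le\kappa\,\|v-\omega E_j\bar v\|. \tag{16}$$

(b) For all $\theta$ and $w$, we have $|h(\theta)-w|\ge t_*(w)$.

(c) At most one of $\rho_1,\dots,\rho_n$ is negative.

**Proof.** (a) The map $T(z)=\omega E_j\overline{(b+Dz)}$ is a contraction with constant $\|D\|$. Its fixed point satisfies $b+Dz=\omega E_j\bar z$. Eliminating $\bar z$ gives $P_jz=\bar DE_jb+\omega\bar b$, so $z=p_j+\omega q_j$. Subtracting the equations $b+Dz=\omega E_j\bar z$ for $\omega=1$ and $\omega=-1$ gives $Dq_j=E_j\bar p_j$.

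Since $b+Du=\Lambda u$, we have $\|u-T(u)\|=\|v-\omega E_j\bar v\|$. The usual error bound for contractions gives (16).

(b) The fixed point satisfies $|z_l|=|(b+Dz)_l|$ for each $l$. It therefore equals $u(\theta)$ for some $\theta$. At that point, $v=\omega E_j\bar v$ and $h=c_j+\rho_j\omega$, so (8) applies.

For $j=0$, we have $P_0\succ0$. Hence $\operatorname{Re}\big(\bar\omega(h'-c_0)\big)\le\rho_0$ for all $\theta'$ and $\omega$, that is, $|h'-c_0|\le\rho_0$.

Now let $j\ge1$ and $\rho_j<0$. For every $z$ we have $q_j^*P_jz=b^Tz$, and in particular $q_j^*P_jq_j=\rho_j$. Since $P_j$ has exactly one negative eigenvalue, it is positive definite on $\ker b^T$. Decomposing $z$ along $q_j$ and $\ker b^T$ gives

$$z^*P_jz\ge|b^Tz|^2/\rho_j.$$

With $\Delta=h'-h$, Eqn. (8) then yields $|\Delta|^2+2\rho_j\operatorname{Re}(\bar\omega\Delta)\ge0$. This says that $|h'-c_j|\ge|\rho_j|$. The triangle inequality now gives (b).

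(c) Suppose that $\rho_j,\rho_l<0$ with $j\ne l$. Choose $z\ne0$ with $b^Tz=0$ and $z_m=(Dz)_m$ for all $m\notin\{j,l\}$. This is possible because there are only $n-1$ linear conditions. Then

$$z^*(P_j+P_l)z=2\sum_{m\ne j,l}\big(|z_m|^2-|(Dz)_m|^2\big)=0.$$

This contradicts the positive definiteness of both matrices on $\ker b^T$. ∎

We next locate the targets for which an idle tuner can cause trouble. For $1\le j,l\le n$, choose $|\omega_{jl}|=1$ such that

$$(p_j)_l\,\overline{(q_j)_l}=-|(p_j)_l|\,|(q_j)_l|\,\omega_{jl}.$$

Let $\mathcal L$ be the union of the $n^2$ lines $c_j+\mathbb R\,\omega_{jl}$. Write $A=|(p_j)_l|$ and $B=|(q_j)_l|$. For $|\omega|=1$,

$$|(p_j+\omega q_j)_l|^2=(A-B)^2+AB\,|\omega-\omega_{jl}|^2\ge\tfrac14(A+B)^2|\omega-\omega_{jl}|^2. \tag{17}$$

**Lemma 3.2** There is an absolute constant $c\ge1$ with the following property. Let Assumption 1 hold, let $t=|h(\theta)-w|>0$, and let $w\notin\mathcal L$. Let

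$$M\ge\max\{2,\ n,\ \kappa,\ t,\ 1/t,\ 1/\operatorname{dist}(w,\mathcal L)\}.$$

If $0<\xi\le1$, $\|\nabla f(\theta)\|\le\xi^{15}$ and $\nabla^2f(\theta)\succeq-\xi^{10}I$, then

$$t\le t_*(w)+M^c\xi.$$

**Proof.** In this proof, $O(X)$ denotes a quantity of size at most $M^{c'}X$ for an absolute constant $c'$. We may assume that $\xi$ is below any fixed negative power of $M$. Otherwise the claim follows from $t\le M$ by enlarging $c$.

Write $v=\omega^{1/2}(x+iy)$ with $x,y\in\mathbb R^n$. By (9),

$$4t|x_ly_l|\le\xi^{15}\qquad\text{for all }l. \tag{18}$$

Choose $j$ so that $|y_j|$ is largest. We first show that

$$y_l=O(\xi^5)\qquad\text{for all }l\ne j. \tag{19}$$

Suppose that $l\ne j$ and $|y_l|>\xi^5$. Then $x_j,x_l=O(\xi^{10})$ by (18). Choose a real unit vector $\zeta$, supported on $\{j,l\}$, with $y_j^2\zeta_j+y_l^2\zeta_l=0$. By (9) and (14),

$$-\tfrac12\xi^{10}\le\zeta^TH(v)\zeta\le-\frac{t\,y_l^2}{2\kappa}+O(\xi^{10}).$$

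This proves (19).

**Case 1:** $|y_j|\le\xi$.

Here $\|v-\omega\bar v\|=2\|y\|=O(\xi)$. By (16), $h=c_0+\rho_0\omega+O(\xi)$. Since $w=h+t\omega$, we obtain $|w-c_0|-\rho_0\ge t-O(\xi)$, as required.

**Case 2:** $|y_j|>\xi$.

Write $E,P,p,q,\rho$ for $E_j,P_j,p_j,q_j,\rho_j$; subscripts on $p$ and $q$ now denote coordinates. By (18), $x_j=O(\xi^{14})$. Together with (19), this gives $\|v-\omega E\bar v\|=O(\xi^5)$. Hence, by (16),

$$u=p+\omega q+O(\xi^5),\qquad w=c_j+(\rho+t)\omega+O(\xi^5). \tag{20}$$

Define $\tilde v_j=i\omega^{1/2}y_j$. For $l\ne j$, define $\tilde v_l=\omega^{1/2}x_l$ if $|x_l|\ge\xi^5$, and $\tilde v_l=\omega^{1/2}\xi^5$ otherwise. Then

$$\tilde v=\omega E\bar{\tilde v},\qquad \tilde v=v+O(\xi^5),\qquad |\tilde v_l|\ge\xi^5\ \text{ for all }l.$$

In particular, $H(\tilde v)\succeq-O(\xi^5)I$. Apply (10) with $\zeta_l=\eta_l/\tilde v_l$, replace $\tilde v^T\eta$ by $v^T\eta$, and use Lemma 2.1(a). For every linked pair $z,\eta$, this gives

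$$|b^Tz|^2+t\,z^*Pz\ge-O(\xi^5)\sum_l\frac{|\eta_l|^2}{|\tilde v_l|^2}. \tag{21}$$

Next we control the small denominators. By (20),

$$1/M\le\operatorname{dist}(w,\mathcal L)\le|\rho+t|\,|\omega-\omega_{jl}|+O(\xi^5).$$

Since $\xi$ is small, $1/|\omega-\omega_{jl}|=O(1)$. Eqns. (17) and (20) then give

$$|p_l|+|q_l|=O(|v_l|+\xi^5)=O(|\tilde v_l|). \tag{22}$$

Let $z^0$ be linked with $e_j/(iv_j)$. By Lemma 2.1(a) and (14),

$$b^Tz^0=1,\qquad (z^0)^*Pz^0=-\operatorname{Re}W_{jj}/|v_j|^2\le0.$$

We test (21) with $z=q-(\rho+t)z^0$. Using $q^*P=b^T$, we find $b^Tz=-t$ and $z^*Pz\le\rho-2(\rho+t)$. The left side of (21) is therefore at most $-t(\rho+t)$.

Let $\eta$ be linked with this $z$. For $l\ne j$, Lemma 3.1(a) gives

$$|\eta_l|\le|q_l|+|(Dq)_l|=|q_l|+|p_l|.$$

So $\eta_l/\tilde v_l=O(1)$ by (22). Also $\eta_j/\tilde v_j=O(\xi^{-2})$. The sum in (21) is thus $O(\xi^{-4})$, and we conclude that $\rho+t\le O(\xi)$.

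It follows that $|\rho+t|\le-(\rho+t)+O(\xi)$. By (20), $-\rho-|w-c_j|\ge t-O(\xi)$, as required. ∎

**Theorem 3.1** Let Assumption 1 hold.

(a) If $w\notin\mathcal L$, every second-order stationary point of $f$ is a global minimizer.

(b) For every $w\in\mathbb C$, we have $\min_\theta|h(\theta)-w|=t_*(w)$.

(c) The range of $h$ is the closed disc $|w-c_0|\le\rho_0$, with the open disc $|w-c_j|<-\rho_j$ removed if some $\rho_j$ is negative. There is at most one such $j$.

**Proof.** Let $w\notin\mathcal L$, and let $\theta$ be second-order stationary. Then $|h(\theta)-w|\le t_*(w)$. This is clear if $h(\theta)=w$, and otherwise it follows by letting $\xi\to0$ in Lemma 3.2. Lemma 3.1(b) now gives (a).

A global minimizer exists by periodicity, so (b) holds for $w\notin\mathcal L$. Both sides of (b) are continuous in $w$, so it holds for all $w$. The range of $h$ is therefore the zero set of $t_*$, and Lemma 3.1(c) gives (c). ∎

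The next theorem covers every target, and also networks with $\|D\|=1$. We regard $\Omega$ as a subset of the torus $(\mathbb R/2\pi\mathbb Z)^n$.

**Theorem 3.2** Let part I of Assumption 1 hold, and let $w$ be arbitrary. Every compact connected component of a sublevel set of $f$ contains a global minimizer of $f$ on $\Omega$. If part II also holds, this applies to all components.

**Proof.** Let $C$ be a compact component of $\{f\le\ell\}$. This sublevel set is semialgebraic in $(\cos\theta_j,\sin\theta_j)$, so it has finitely many components. Hence $C$ has an open neighborhood $U$, with compact closure in $\Omega$, such that $f>\ell$ on $\bar U\setminus C$.

The matrices $(1-1/m)\Sigma$ satisfy Assumption 1. Choose targets $w_m\to w$ outside their respective sets of lines, and let $f_m$ be the corresponding objectives. Then $f_m\to f$ uniformly on compact subsets of $\Omega$.

For large $m$, a minimizer of $f_m$ on $\bar U$ lies in $U$. By Theorem 3.1(a), it minimizes $f_m$ globally. Any limit point of these minimizers minimizes $f$ on $\Omega$, and so belongs to $C$. Under part II, $\Omega$ is the whole torus and every component is compact. ∎

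**Theorem 3.3** Let Assumption 1 hold, let $|w|\le1$, and let $\varepsilon,\gamma\in(0,1)$. With $c$ from Lemma 3.2, choose

$$M\ge\max\{\kappa,\ 6n^2/(\gamma\varepsilon)\},\qquad \xi=\varepsilon/(2M^c).$$

For every starting point and every rule for $\beta_k$, Algorithm 1 stops within $C_0M^{30c+40}$ iterations, where $C_0$ depends only on $\delta,\sigma,\nu$. With probability at least $1-\gamma$, its output $\hat\theta$ satisfies

$$|h(\hat\theta)-w|\le\min_\theta|h(\theta)-w|+\varepsilon.$$

**Proof.** Along a unit direction, the first three derivatives of $(\Lambda-D)^{-1}$ have norms at most $\kappa^2$, $3\kappa^3$ and $13\kappa^4$. Also $|h-\tilde w|\le3$. Hence $0\le f\le9$, and the second and third derivatives of $f$ are bounded by $L=100\kappa^5$.

**Case 1:** the iteration uses (13).

The last direction in (13) satisfies $-g_k^Td_k\ge\|g_k\|^2$ and $\|d_k\|\le2\|g_k\|$. So all three directions satisfy $-g_k^Td_k\ge\nu\|g_k\|\,\|d_k\|$. An SWP step exists because $f$ is bounded below, and (3) gives $L\alpha_k\|d_k\|^2\ge(1-\sigma)|g_k^Td_k|$. Therefore $f$ decreases by at least $\delta(1-\sigma)\nu^2\xi^{30}/L$.

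**Case 2:** the iteration uses Step 4.

Taylor's theorem gives

$$f(\theta_k+\alpha d_k)\le f(\theta_k)-\tfrac12\alpha^2\xi^{10}+\tfrac16L\alpha^3.$$

The test in Step 4 thus holds for $\alpha\le3\xi^{10}/(2L)$. Hence $\alpha_k\ge3\xi^{10}/(4L)$, and $f$ decreases by at least $\xi^{30}/(8L^2)$.

Since $\xi\ge M^{-c-1}$ and $L^2\le10^4M^{10}$, the iteration bound follows.

The probability that $\tilde w$ lies within $1/M$ of a given line is at most $16/(\pi\varepsilon M)$. With probability at least $1-\gamma$, we therefore have $\operatorname{dist}(\tilde w,\mathcal L)\ge1/M$. On this event, let $t=|h(\hat\theta)-\tilde w|$. Then

$$t\le t_*(\tilde w)+\varepsilon/2.$$

This is clear if $t\le\varepsilon/2$, and otherwise it follows from Lemma 3.2. Finally, $t_*$ is 1-Lipschitz and $|\tilde w-w|\le\varepsilon/4$. Theorem 3.1(b) gives the result. ∎

We have not optimized the exponent. The bound establishes polynomial complexity and is not a prediction of practical iteration counts.

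## 4. Networks with several source ports

With $m$ source ports, the reflection coefficient becomes the matrix

$$S(\theta)=A+B^T(\Lambda-D)^{-1}B,\qquad A=A^T,\quad D=D^T.$$

The least reflection over all excitations is

$$t(\theta)=\min_{\|\psi\|=1}\|S(\theta)\psi\|.$$

Its zeros are the settings at which some excitation enters the network without reflection.

**Theorem 4.1** Every strict local minimizer of $t$ on $\Omega$ is a global minimizer.

**Proof.** Let $\theta$ be a strict local minimizer. We may assume that $t=t(\theta)>0$. By Takagi's theorem [7], a complex symmetric matrix is unitarily congruent to the diagonal matrix of its singular values. So we may assume that $S=S(\theta)$ is diagonal and positive, with $S_{11}=t$.

Put $Q=\Lambda^{1/2}(\Lambda-D)^{-1}B$ and $v=Qe_1$. If $v_j=0$, then $Se_1$ does not change with $\theta_j$, contrary to strictness. Thus all $v_j$ are nonzero.

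Given $\theta'=\theta+\phi\in\Omega$ and $\psi\in\mathbb C^m$, put $\eta_j=2\sin(\phi_j/2)(Q'\psi)_j$. The proof of Lemma 2.1, with $B\psi$ in place of $b$, shows that

$$S'\psi=S\psi+iQ^T\eta,\qquad \bar\eta_j\big(Q\psi+\tfrac i2W\eta\big)_j\in\mathbb R. \tag{23}$$

The function $\theta'\mapsto\|S'e_1\|^2$ has a local minimum at $\theta$, so every $v_j^2$ is real. Write $v=J\hat v$, where $\hat v$ is real and $J$ is diagonal with entries $1$ or $i$.

Introduce the coordinates $Y=(X,\chi)$ by $X=S'\psi+t\psi$ and $\eta=J\chi$. With $G=(S+tI)^{-1}$, we have $\psi=G(X-iQ^TJ\chi)$. By (23), the number $\chi^*J(Q\psi+\frac i2W\eta)$ is real. Hence

$$
\begin{aligned}
\|S'\psi\|^2-t^2\|\psi\|^2&=\operatorname{Re}\Big[X^*(X-2t\psi)+2it\,\chi^*J\big(Q\psi+\tfrac i2W\eta\big)\Big]\\
&=\operatorname{Re}(Y^*NY),
\end{aligned}
$$

where

$$N=\begin{pmatrix}I-2tG&2it\,GQ^TJ\\ 2it\,JQG&2t\,JQGQ^TJ-t\,JWJ\end{pmatrix}.$$

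This matrix is symmetric. By (11), the last expression equals $Y^*KY$ with $K=\operatorname{Re}N$.

The pair $(\theta,e_1)$ has coordinates $Y_0=(2te_1,0)$. The vector $NY_0=(0,2itJ^2\hat v)$ is purely imaginary, so $KY_0=0$. For any real $Y=(X,\chi)$ and small real $\alpha$, the pair

$$\theta_j'=\theta_j+\alpha\chi_j/\hat v_j,\qquad \psi=e_1+\alpha G(X-iQ^TJ\chi)$$

has coordinates $Y_0+\alpha Y+O(\alpha^2)$. Local minimality gives $\alpha^2Y^TKY+O(\alpha^3)\ge0$. Thus $K\succeq0$, and $\|S'\psi\|\ge t\|\psi\|$ for all $\theta'\in\Omega$ and all $\psi$. ∎

The transmission between two prescribed ports behaves differently. It is an off-diagonal entry of $S$, of the form

$$h_{21}(\theta)=\tilde b^T(\Lambda-D)^{-1}b.$$

It is also the reflection coefficient of the nonreciprocal network with scattering matrix $\begin{pmatrix}0&\tilde b^T\\ b&D\end{pmatrix}$. Hardness of bilinear optimization over unimodular vectors is known [3]. We give a direct reduction with the accuracy needed here.

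**Theorem 4.2** It is NP-hard to compute $\max_\theta|h_{21}|$, or $\min_\theta|h_{21}-1|$, within the additive error $n^{-21}$. This holds even if the scattering matrix of the network with two source ports is rational, real, symmetric and of norm at most $\frac12$. In particular, matching to this accuracy is NP-hard if symmetry is removed from Assumption 1.

**Proof.** We reduce from 3-colorability, which is NP-complete [5]. All implied constants in this proof are absolute.

Given a graph with $m$ edges, assign a unimodular variable to each vertex and each edge. Define a matrix $R$, with $3m$ rows and entries $0,\pm1$, by

$$\|Rz\|_1=\sum_{e=\{j,l\}}\big(|z_j-z_l|+|z_j-z_e|+|z_l-z_e|\big).$$

Let $n$ be the total number of rows and columns of $R$, and let $\Psi=\max_z\|Rz\|_1$.

Each summand is the perimeter of a triangle inscribed in the unit circle. It is at most $3\sqrt3$, with equality only for equilateral triangles. As a function of the three arcs, this maximum is nondegenerate. Hence $\Psi=3\sqrt3\,m$ if the graph is 3-colorable.

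Conversely, suppose that $\|Rz\|_1>3\sqrt3\,m-\tau$. On every edge, $z_j/z_l$ is then within $O(\sqrt\tau)$ of a primitive cube root of unity. Rotate each connected component so that one vertex variable equals $1$. Every vertex variable is now within $O(n\sqrt\tau)$ of a cube root of unity. If $\tau=\tau_0/n^2$ for a small absolute constant $\tau_0$, rounding gives a proper coloring. So $\Psi\le3\sqrt3\,m-\tau_0/n^2$ for graphs that are not 3-colorable.

Take $\lambda=n^{-6}$, $A=0$, $B=(b,\tilde b)$ and

$$D=\lambda\begin{pmatrix}0&R\\ R^T&0\end{pmatrix},\qquad b=\lambda\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad \tilde b=\lambda\begin{pmatrix}\mathbf 1\\ 0\end{pmatrix}.$$

The scattering matrix has norm at most $\lambda(n+2)\le\frac12$. With $\Lambda^{-1}=\operatorname{diag}(y,z)$, the Neumann series gives

$$h_{21}=\lambda^3\big(y^TRz+O(n^{-3})\big).$$

Both $\max|h_{21}|$ and $1-\min|h_{21}-1|$ therefore equal $\lambda^3(\Psi+O(n^{-3}))$. For large $n$, the two types of graph are separated by at least $\frac12\tau_0n^{-20}$, which exceeds $2n^{-21}$. ∎

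## 5. Application to the Pi-Electric circuit

Consider a ladder of fixed series inductors and any number of tunable shunt susceptances, placed between a source resistance and a load resistance.

If the load voltage vanished, all voltages and currents would vanish, working back from the load. Two facts follow at every finite setting. First, there is no nonzero source-free solution, so the setting lies in $\Omega$. Second, positive power passes each node, so every tuner is live. By Theorem 2.1, every second-order stationary point of the reciprocal of the delivered power is a global optimum, whatever the length of the ladder.

The circuit of [1] has two normalized capacitances $x_1,x_2$, and its objective is

$$\Phi(x)=(11-x_1-x_2)^2+(1+10x_2+x_1-x_1x_2)^2.$$

Its normalized input admittance and reflection coefficient are

$$y=ix_1+\frac{10(1+ix_2)}{1-x_2+i},\qquad h=\frac{1-y}{1+y},$$

and $\Phi=40/(1-|h|^2)$. The scattering data are

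$$D=\frac{-22+4i}{25}\,rr^T,\qquad r=\Big(1,-\frac1{\sqrt{10}}\Big)^T,\qquad b=(I+D)e_1,\qquad a=D_{11}.$$

Here $\|D\|=11/(5\sqrt5)<1$, so Assumption 1 holds. We find $\rho_0=1$ and $\rho_1=-1/11$. The range of $h$ is the closed unit disc with the open disc of radius $1/11$ about $-10/11$ removed. This agrees with the direct calculation $\operatorname{Re}y=10/(1+(1-x_2)^2)$.

With $X=x_1-10$ and $Y=x_2-1$, we have

$$\Phi=40+(X-Y)^2+(XY-9)^2.$$

There are exactly three stationary points, listed in Table 1.

*Table 1: Stationary points of the Pi circuit.*

| $(x_1,x_2)$ | $\Phi$ | Fraction of available power | Type |
|---|---|---|---|
| $(7,-2)$ | 40 | 1 | global minimizer, found in [1] |
| $(13,4)$ | 40 | 1 | global minimizer, both capacitances positive |
| $(10,1)$ | 121 | 40/121 | saddle, Hessian eigenvalues $22$ and $-18$ |

This example shows the role of three of our restrictions.

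**The curvature step is needed.** On the line $x_1+x_2=11$, the gradient of $\Phi$ is parallel to the line. A method started there that uses only combinations of its gradients stays on the line, where $\Phi\ge121$.

**Liveness cannot be dropped for every target.** Take $w=-3/4$, which is attained at $y=7$. For fixed $x_2$, the value $h$ runs over a circle through $-1$ with real center and radius $1/(1+\operatorname{Re}y)$. If $\operatorname{Re}y<3$, then $-1$ is the point of this circle nearest to $w$. So $\theta_1=\pi$ gives non-strict local minimizers with $f=1/16$. At these points, the first tuner is a short circuit and the second is not live.

**End stops can create traps.** Under the constraint $x_2\ge0$, the point $(5,0)$ is a strict local minimizer with $\Phi=72$. By Theorem 2.1, a strict local minimizer of a range-limited problem can fail to be global only if some tuner is at an end stop.

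## 6. Conclusion

For single-frequency matching with lossless tuners of unrestricted range, reciprocity makes the second-order Taylor formula exact, in complex form, at stationary points with nonzero mismatch and live tuners. Strict local minimizers are therefore global in every reciprocal network. Under Assumption 1, the optimal value has the closed form (15), and a three-term CG method with curvature steps and a perturbed target approaches it in polynomially many iterations with high probability. Without reciprocity, the same problem is NP-hard. Matching over a frequency band is not covered here, and the sharp iteration complexity remains to be determined.
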